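# The Price of Stratification in Cross-Validated Model Selection and Performance Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for cross-validation assume that the sample is split independently of the data. In practice, splits are often stratified on the outcome. This article studies what stratification costs when the sample is sorted by outcome and cut into $J$ strata of equal size, and a proportion $p\le 1/2$ of each stratum is held out at random.

For squared error loss, bounded outcomes and $K$ arbitrary bounded predictors, the usual remainder $\log K/(np)$ becomes at most a constant multiple of $(\log K+d)/(np)$. Here $d$ is the smaller of $J$ and one plus the $\chi^2$-information between covariates and outcome. A bounded conditional density therefore permits arbitrarily fine stratification at no cost in rate.

For absolute and squared error loss, we also find the order of the worst-case regret between two candidates for each individual distribution, up to a term of order $n^{-1/2}$. This requires fixed $p$, a continuous outcome bounded away from the ends of the prediction range, and strata that are randomly shifted or of bounded size. In that setting we obtain necessary and sufficient conditions for vanishing regret, root-$n$ regret and asymptotic linearity. In a simple model of credit losses, the finest stratification makes cross-validation prefer an inconsistent histogram to the correct parametric estimator.

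**Keywords:** Chi-square information, cross-validation, model selection, oracle inequality, order statistics, stratification.

## 1 Introduction

Cross-validation is used both to choose a predictor and to estimate its error. Dudoit and van der Laan (2003) treated these tasks together, describing a split of $n$ observations $(X_i,Y_i)$ by a random binary vector $S_n$. They proved oracle inequalities for general and for squared error loss, and asymptotic linearity of the risk estimator. Their framework allows almost any distribution for $S_n$, provided that $S_n$ is independent of the data. Later general results also use splits chosen independently of the data (van der Vaart et al., 2006; Bayle et al., 2020; Nachum et al., 2025).

Stratified cross-validation violates this assumption. Kohavi (1995) recommends it for classification on empirical grounds, and Breiman and Spector (1992) consider a version for regression. Austin et al. (2024) show that exact stratification corrects a bias caused by shifts in class balance. We are not aware of an oracle inequality for arbitrary predictors under such splits.

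The difficulty is that stratification tells the training set something about the validation outcomes. When there are $n/V$ strata of size $V$, every validation outcome lies within $V$ ranks of a training outcome. A predictor, however, is a function of $x$. It can use this knowledge only insofar as an outcome reveals its covariates.

The present article makes this observation quantitative. Let $D(x)$ be one plus the $\chi^2$ divergence of the law of $Y$ given $X=x$ from the law of $Y$. For bounded outcomes and predictors, and absolute or squared error loss, the findings are as follows.

- If $E\sqrt{D(X)}<\infty$, the root-$n$ oracle inequality survives any number of strata. So does asymptotic linearity for convergent predictors, when $p$ is fixed and all observations receive equal validation weight (Theorems 1 and 5).
- If $ED(X)<\infty$, the fast oracle inequality for squared error survives as well (Theorem 2). Theorem 4 gives a lower bound in terms of a residual-weighted version of $ED(X)$.
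- Under the additional restrictions listed in the abstract, a discretized version of $E\sqrt{D(X)}$ determines the worst-case regret (Theorem 3). Finiteness of $E\sqrt{D(X)}$ is then necessary for the first finding whenever $J\to\infty$, however slowly. For strata of fixed size, the worst-case regret vanishes exactly when $Y$ has no atoms given $X$ (Corollary 1).

Conditioning on the training set and applying Bernstein's inequality is the method of Györfi et al. (2002) and Dudoit and van der Laan (2003). We combine it with the classical conditional independence properties of order statistics and their concomitants (Bhattacharya, 1974). The main new step is Lemma 2, which bounds the distortion of the conditional law of the validation sample with no regularity assumption on the distribution.

The quantity $2\log E\sqrt{D(X)}$ is Sibson's (1969) information of order two. Information measures have been used to bound the bias of adaptive analyses (Russo and Zou, 2016; Esposito et al., 2021). There they measure dependence between a sample and an algorithm's output. Here they measure dependence within a single observation.

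Section 2 defines the procedures. Sections 3 and 4 treat model selection and performance assessment, and Section 5 discusses the scope of the results.

## 2 Stratified cross-validated risk estimation

### 2.1 Prediction and loss functions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with distribution $P$ on a standard Borel space. A predictor $C(\cdot\mid P^0)$ is a measurable function of $x$ and of the empirical distribution $P^0$ of the training pairs. It may also depend on $n$. We write $Ph=\int h\,dP$, and $\lesssim$ denotes inequality up to an absolute constant.

We use two conditions on the loss. The second is needed only for lower bounds.

**(A)** Predictions lie in $[-1,1]$, $0\le L(y,c)\le4$, and $L(y,\cdot)$ is 4-Lipschitz.

**(B)** For some $\eta>0$ and some interval $[c_1-\eta,c_1+\eta]\subset[-1,1]$, we have $L(y,c')-L(y,c)\ge\eta(c'-c)$ for all $c<c'$ in that interval and all $y$ in the range of $Y$.

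Absolute and squared error loss satisfy (A) when $|Y|\le1$, and (B) when $|Y|\le1-3\eta$.

### 2.2 Stratified splits

Let the *stratifying variable* $U$ be a real function of $(X,Y)$, with distribution function $F$. The main case is $U=Y$. Given $(X,Y)$, draw $W$ uniformly between $F(U-)$ and $F(U)$. Then $W$ is uniform on $(0,1)$, and sorting by $W$ amounts to sorting by $U$ with ties broken at random. We also use $P$ for the law of $Z=(X,Y,W)$.

Let $n=Jb$ with $J\ge2$, and choose an integer $1\le a\le b/2$. Put
$$p=a/b,\qquad m=np,\qquad t=b-a.$$
Draw an *offset* $O\in\{0,\dots,b-1\}$. The $j$th stratum consists of the ranks $O+(j-1)b+1,\dots,O+jb$, read modulo $n$. Independently in each stratum, choose $a$ ranks uniformly for validation. The offset and the chosen ranks are independent of the data.

Set $S_{n,i}=1$ if observation $i$ has a chosen rank. Let $P^0$ and $P^1$ be the empirical distributions of the training and validation sets.

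A procedure may average over several splits, each having the distribution just described. We denote this average by $E_{S_n}$. Formally, it is a conditional expectation given the data and any randomization held fixed, such as fold labels. The symbol $E$ averages over everything. The procedure is *balanced* if $E_{S_n}S_{n,i}=p$ for every $i$.

**$V$-fold cross-validation.** Each stratum is divided at random into $V$ equal parts, one per fold. This is balanced, with $p=1/V$. We call the finest case, $b=V$ with $O=0$, *sorted $V$-fold cross-validation*.

**Monte Carlo cross-validation.** The splits are drawn independently. The average over all possible splits is balanced.

Finally, put
$$\omega=\max_o\Pr(O=o),\qquad \kappa=b\omega .$$
A uniform offset has $\kappa=1$, and sorted $V$-fold cross-validation has $\kappa=V$.

### 2.3 Risk estimation in model selection

For candidates $C_1,\dots,C_K$, define
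$$\hat\theta(k)=E_{S_n}\int L(y,C_k(x\mid P^0))\,dP^1,\qquad
\tilde\theta(k)=E_{S_n}\int L(y,C_k(x\mid P^0))\,dP .$$
Their minimizers are the cross-validated selector $\hat k$ and the benchmark $\tilde k$. The *regret*, or predictive loss, is $\tilde\theta(\hat k)-\tilde\theta(\tilde k)$.

For squared error loss, write $C_{opt}(X)=E(Y\mid X)$, $\varepsilon=Y-C_{opt}(X)$ and $\theta_{opt}=E\varepsilon^2$.

### 2.4 Measures of dependence

Let $B_{j,R}=((j-1)/R,j/R]$, and define
$$D_R(x)=R\sum_{j=1}^R\Pr(W\in B_{j,R}\mid X=x)^2,\qquad
D(x)=1+\chi^2(P_{U\mid X=x}\,\|\,P_U).$$
Thus $D(x)$ is the squared $L^2$ norm of the conditional density of $W$, and is infinite if there is no density. Likewise, $D_R(x)$ is the squared norm of the conditional histogram of $W$ with $R$ cells. We have
$$1\le D_J\le J,\qquad D_J\le D_n\le\min(bD_J,D).$$
As $R\to\infty$,
$$D_R(x)\to D(x),\qquad D_R(x)/R\to\sum_w\Pr(W=w\mid X=x)^2. \tag{1}$$
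The first limit follows from Jensen's inequality and weak lower semicontinuity of the norm. For the second, $D_R(x)/R$ is the probability that two conditionally independent copies of $W$ share a cell.

Our upper bounds involve
$$D^*=D_J+\omega D_n,\qquad d_1=\min\Big\{J,\big(E\sqrt{D^*(X)}\big)^2\Big\},\qquad d_2=\min\{J,ED^*(X)\}.$$
Note that $1\le d_1\le d_2$ and $D^*\le\min\{(1+\kappa)D_J,\,2D\}$.

If $U$ has conditional densities $f(u\mid x)\le \bar f(u)$ with respect to a measure $\nu$, then
$$ED(X)=\int\frac{Ef(u\mid X)^2}{Ef(u\mid X)}\,d\nu(u)\le\int\bar f\,d\nu .$$
For $U=Y$, this gives $d_2\le2G$ when there are $G$ classes. It gives $d_2\le4M$ when $Y\in[-1,1]$ has a conditional Lebesgue density bounded by $M$. Neither bound involves $J$ or the dimension of $X$.

## 3 Results for model selection

We begin with two lemmas about a single split. Write $|w-w'|_\circ$ for distance on the circle of circumference one.

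**Lemma 1** *Let $Z,Z'$ be two distinct observations drawn at random from a randomly chosen stratum, and let $\beta$ be the density of $(W,W')$. Then $\beta$ is symmetric, $\int\beta(w,w')\,dw'=1$, and*
$$\beta(w,w')\lesssim Je^{-J|w-w'|_\circ/4}. \tag{2}$$
*For bounded functions $\phi,\psi$ of $w$,*
$$E\frac1{m^2}\sum_{i\ne i'}S_{n,i}S_{n,i'}\phi(W_i)\psi(W_{i'})=\iint\phi(w)\psi(w')\Big(1-\frac1n-\frac{1-p}{m}\beta\Big), \tag{3}$$
$$E[P^1\phi\;P^0\psi]=\iint\phi(w)\psi(w')\Big(1+\frac{\beta-1}{n}\Big). \tag{4}$$
*For a fixed $h\in L^2(P)$,*
$$E(P^1h-P_nh)^2=\frac{1-p}{2m}E\{h(Z)-h(Z')\}^2,\qquad E(P^1h-Ph)^2\le\frac{2Ph^2}{m}. \tag{5}$$

**Proof.** Given $W_1=w$ and $W_2=w'$, the first two observations share a stratum with probability $(b-1)\beta(w,w')/(n-1)$. Each observation has $b-1$ companions in its stratum, so $\int\beta\,dw'=1$.

If two observations share a stratum, one of the two arcs between them contains at most $b$ others. For $N\sim\mathrm{Bin}(n',\ell)$,
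$$\Pr(N\le b)\le e\,Ee^{-N/b}\le e^{1-n'\ell/(2b)}. \tag{6}$$
Taking $n'=n-2\ge n/2$ proves (2).

Given the data and $O$, each $S_{n,i}$ has mean $p$. Two distinct coordinates have covariance $-p(1-p)/(b-1)$ within a stratum and zero otherwise. This gives (3), (4) and the identity in (5). The inequality in (5) follows on adding $\mathrm{Var}(P_nh)\le Ph^2/n$. □

**Lemma 2** *There are a $\sigma$-field $\mathcal G$, with respect to which the training set is measurable, and a $\mathcal G$-measurable probability density $\rho$ on $(0,1)$, with the following properties.*

*(i) Given $\mathcal G$, the validation set is distributed as $m$ independent observations whose average law is $dQ=\rho(w)\,dP$.*

*(ii) Define*
$$\Psi_x(h)=\int h(y)\{\rho(w)-1\}\,dP(y,w\mid x).$$
*There is a function $\sigma$ such that $E\|\Psi_x(h)\|^2\le\sigma^2(x)$ for almost every $x$ and every nonrandom $h$ with values in a Euclidean unit ball. It satisfies*
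$$m\sigma^2(x)\lesssim D^*(x)+D_e(x),\qquad mE\sigma^2(X)\lesssim J, \tag{7}$$
*where $D_e\ge0$ and $ED_e(X)\le6$. In particular,*
$$E\sigma(X)\lesssim\sqrt{d_1/m},\qquad E\sigma^2(X)\lesssim d_2/m .$$

**Proof.** *Step 1: construction.* If $t\ge5$, take the first and last training observations of each stratum as cut points. If $t\le4$, take all training observations.

The $W$-values of the cut points divide the circle into arcs. When $t\ge5$, call the arc from the first to the last training observation of a stratum a *core*. Call all other arcs *gaps*. The interior of a gap contains only validation observations. Cut once more at $0$, which divides one arc into two *edge intervals*.

For each resulting interval $I$, let $N_I$ be the number of observations in its interior and $m_I$ the number of validation observations. Set $\rho=m_I/(m|I|)$ on $I$. Let $\mathcal G$ be generated by $O$, the ranks of the cut points, the counts $m_I$ and the unordered training observations $Z_i$.

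Given the ranks and values of the cut points, the observations in the different intervals form independent samples from the laws $P(\cdot\mid W\in I)$. Given also $O$ and the counts, the validation observations form a uniformly chosen subset in each interval, independently of the values. This proves (i).

We record two further facts. First, given the chosen ranks and $O$, $|I|\sim\mathrm{Beta}(N_I+1,n-N_I)$. Hence
$$E(|I|^{-1}\mid\text{ranks},O)=n/N_I\qquad\text{when }N_I\ge1. \tag{8}$$
Second, if $I$ lies in a core, then given $O$ and the cut ranks, $m_I$ is hypergeometric with $N_I$ draws and success proportion at most $q=a/(b-2)\le2p$. Intervals with $m_I=0$ are omitted from all sums below.

*Step 2: a variance identity.* Let $\phi$ be a bounded vector-valued function of $w$. By Step 1,
$$E\Big[\frac1{m^2}\sum_{i\ne i'}S_{n,i}S_{n,i'}\langle\phi(W_i),\phi(W_{i'})\rangle\,\Big|\,\mathcal G\Big]
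=\Big\|\int\phi\rho\Big\|^2-\sum_I\frac{m_I}{m^2|I|^2}\Big\|\int_I\phi\Big\|^2 .$$
Also $E\int\phi\rho=EP^1\phi=\int\phi$. Comparison with (3) gives
$$mE\Big\|\int\phi(\rho-1)\Big\|^2=\iint\langle\phi(w),\phi(w')\rangle\{\gamma-(1-p)\beta\}-p\Big\|\int\phi\Big\|^2, \tag{9}$$
where
$$\gamma(w,w')=\frac1mE\sum_I\frac{m_I}{|I|^2}1_I(w)1_I(w').$$
Write $\gamma=\gamma_c+\gamma_g+\gamma_e$ for the contributions of undivided cores, undivided gaps and edge intervals. Put $\ell=|w-w'|_\circ$.

*Step 3: cores and gaps.* A core containing $w$ has length at least the circular distance $r(w)$ from $w$ to its $t$th nearest observation. Since $2r(w)\sim\mathrm{Beta}(t,n+1-t)$ and $t\ge\max(5,b/2)$, we have $Er(w)^{-4}\lesssim J^4$. If the core also contains $w'$, at most $b$ observations lie between $w$ and $w'$. By the Cauchy–Schwarz inequality and (6),
$$\gamma_c(w,w')\lesssim\frac amJ^2e^{-J\ell/4}=Je^{-J\ell/4}.$$

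Next consider two observations with $N\ge1$ others between them. Given the data, they bound a gap with probability at most $8\omega(N+1)p^N$. Indeed, given $O$, the $N$ intermediate ranks are all chosen with probability at most $p^N$. If $t\ge5$, one of the $N+1$ steps between the two ranks must also cross a stratum boundary, which has probability at most $(N+1)\omega$. If $t\le4$, then $b\le8$ and $8\omega\ge1$.

When the two observations are at $s$ and $s+v$, we have $N\sim\mathrm{Bin}(n-2,v)$. Since $(N+1)p^N\le2p(3/4)^{N-1}$,
$$E[N(N+1)p^N]\le 2p(n-2)v(1-v/4)^{n-3}\lesssim mve^{-nv/4}.$$
The set of $s$ for which $w,w'\in(s,s+v)$ has length at most $v$, and is empty if $v<\ell$. Summing over pairs of observations therefore gives
$$\gamma_g(w,w')\lesssim\frac{\omega n^2}{m}\int_\ell^1v\cdot v^{-2}\cdot mve^{-nv/4}\,dv\lesssim\omega ne^{-n\ell/4}.$$

*Step 4: passage to conditional laws.* For any probability measure $\mu$ on $(0,1)$,
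$$R\iint e^{-R|w-w'|_\circ/4}\,d\mu\,d\mu\lesssim R\sum_j\mu(B_{j,R})^2. \tag{10}$$
To see this, sum over pairs of cells and use $2uv\le u^2+v^2$.

Fix $x$, and let $R$ run through $n,2n,4n,\dots$. Let $f_R(x,\cdot)$ be the $R$-cell histogram of $P(dw\mid x)$. Let $\phi_R$ be the histogram of the vector measure $E[h(Y)1\{W\in dw\}\mid X=x]$. Then $\|\phi_R\|\le f_R$. By (2), (9), (10) and Step 3,
$$mE\Big\|\int\phi_R(\rho-1)\Big\|^2\lesssim D^*(x)+\iint\gamma_e(w,w')f_R(x,w)f_R(x,w'). \tag{11}$$

The function $\rho$ is a step function, and almost surely none of its jumps is at an atom of $P(dw\mid x)$. Hence $\int\phi_R(\rho-1)\to\Psi_x(h)$ almost surely. Let $D_e(x)$ be the lower limit of the last term of (11). Fatou's lemma gives $mE\|\Psi_x(h)\|^2\lesssim D^*(x)+D_e(x)$.

We have $(\int_If_R)^2\le\int_If_R$ and $Ef_R(X,w)=1$. Thus Fatou's lemma and (8) yield
$$ED_e(X)\le\frac1mE\sum_{I\text{ edge}}\frac{m_I}{|I|}=\frac1pE\sum_{I\text{ edge}}\frac{m_I}{N_I}\le6.$$
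For the last inequality, consider either edge interval. The case where it lies in a core contributes at most $q\le2p$. The case where it lies in a gap contributes at most $p$, because the extreme rank must then be chosen.

For later use, note that when $D_e(x)<\infty$, (11) is bounded along a subsequence. Along that subsequence,
$$\int\phi_R(\rho-1)\to\Psi_x(h)\quad\text{in }L^1. \tag{12}$$

*Step 5: the bound by $J$.* By Jensen's inequality,
$$E\|\Psi_x(h)\|^2\le E\int(\rho-1)^2\,dP(w\mid x).$$
Let $\sigma^2(x)$ be the smaller of this bound and the bound of Step 4. By (8),
$$E\sigma^2(X)\le E\int\rho^2-1=\frac n{m^2}E\sum_I\frac{m_I^2}{N_I}-1 .$$
If $t\le4$, this is at most $n/m\le8J/m$.

If $t\ge5$, the gaps contain on average $2Ja/(t+1)\le4pJ$ observations. At most $J+1$ intervals lie in cores. By the hypergeometric second moment, they contribute at most $q(m+J+1)$ to the expected sum. Therefore
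$$E\sigma^2(X)\le\frac2{b-2}+\frac{6J+2}{m}\lesssim\frac Jm .$$
□

### 3.1 General loss function

**Theorem 1** *Suppose that (A) holds, or that $L$ is the indicator loss on a finite set of classes. For every $P$, every procedure of Section 2.2 and any $K$ candidates,*
$$E\tilde\theta(\hat k)-E\tilde\theta(\tilde k)\lesssim\sqrt{\frac{\log K+d_1}{np}} .$$

**Proof.** Write $L_k=L(y,C_k(x\mid P^0))$. The regret is at most $2E_{S_n}\max_k|(P^1-P)L_k|$, so it suffices to consider one split. By Lemma 2(i) and Hoeffding's inequality,
$$E\max_k|(P^1-Q)L_k|\lesssim\sqrt{\log(2K)/m}.$$
Moreover,
$$\max_k|(Q-P)L_k|\le\int\sup_c|\Psi_x(L(\cdot,c))|\,dP_X(x).$$

Under (A), the supremum is at most
$$|\Psi_x(L(\cdot,0))|+\int_{-1}^1|\Psi_x(\partial_cL(\cdot,c))|\,dc,$$
whose expectation is at most $12\sigma(x)$. For the indicator loss, it is at most $|\Psi_x(1)|+\|\Psi_x(h)\|$, where $h(y)$ is the coordinate vector of class $y$. This has expectation at most $2\sigma(x)$. Lemma 2(ii) completes the proof. □

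We next show that, for bounded $\kappa$, the new term is unavoidable at each individual distribution. Put
$$\Lambda=E\sqrt{D_J(X)},\qquad\text{so that}\qquad \Lambda^2\le d_1\le(1+\kappa)\Lambda^2 .$$

**Theorem 2** is stated in Section 3.2, which treats squared error loss. The lower bound for general losses is the following.

**Theorem 3** *Suppose that (A) and (B) hold and that $U$ has a continuous distribution. There are $\alpha,\Lambda_0>0$, depending only on $p$, $\eta$ and an upper bound for $\kappa$, with the following property. Whenever $\Lambda\ge\Lambda_0$, there are two candidates, which may depend on $P$, such that*
$$E\tilde\theta(\hat k)-E\tilde\theta(\tilde k)\ge\alpha\Lambda/\sqrt n .$$

The proof uses a predictor that makes its larger errors where it expects few validation observations.

**Lemma 3** *Under the assumptions of Theorem 3, there are $\alpha_1,\Lambda_1>0$, depending on the same quantities, with the following property. If $\Lambda\ge\Lambda_1$ and $0<\lambda\le\eta$, there is a predictor $C$ with values in $\{c_1,c_1+\lambda\}$ for which*
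$$\Gamma=E_{S_n}(P^1-P)\{L(y,C(x\mid P^0))-L(y,c_1)\}$$
*satisfies $\Pr(\Gamma\le-\alpha_1\lambda\Lambda/\sqrt n)\ge\alpha_1$.*

**Proof.** Let $h(y)=\{L(y,c_1+\lambda)-L(y,c_1)\}/\lambda$, so that $\eta\le h\le4$. By (2), there is an absolute integer $r_0$ such that $\beta(w,\cdot)$ puts mass at least $1/2$ within circular distance $r_0/J$ of $w$. Let $B_j^+$ be the union of $B_{j,J}$ and the $r_0$ cells on each side of it on the circle. Define
$$\psi_x=J\sum_j\Pr(W\in B_{j,J}\mid X=x)1_{B_j^+},\qquad T_x=\sqrt{\frac n{D_J(x)}}\,(P^0-P)\psi_x .$$
Since $W=F(U)$, the statistic $T_x$ is a function of the training pairs.

We first show that $ET_x^4\lesssim1$. The nonnegative function $f=\psi_x/\sqrt{D_J(x)}$ satisfies $Pf^2\lesssim1$ and $\|f\|_\infty\lesssim\sqrt n$, and
$$T_x=\sqrt n(P_n-P)f-\frac1{(1-p)\sqrt n}\sum_i(S_{n,i}-p)f(W_i).$$
Given the data and $O$, the $S_{n,i}$ are negatively associated (Joag-Dev and Proschan, 1983). The second term therefore obeys Hoeffding's bound, and its conditional fourth moment is $\lesssim(P_nf^2)^2$. Both terms thus have fourth moment $\lesssim(Pf^2)^2+Pf^4/n\lesssim1$.

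Next apply (4) to $\psi_x$ and the histogram $\phi_R$ from the proof of Lemma 2. We have $\phi_R\ge\eta f_R$, $\int\phi_R\le4$ and $\int\psi_x\le2r_0+1$. Consequently,
$$E\Big[\int\phi_R(\rho-1)\cdot(P^0-P)\psi_x\Big]\ge\frac1n\Big\{\frac\eta2D_J(x)-4(2r_0+1)\Big\}.$$
For fixed $n$, $T_x$ is bounded. Passing to the limit by (12) gives $E\Psi_x(h)=0$ and
$$E[\Psi_x(h)T_x]\ge\frac1{\sqrt n}\Big\{\frac\eta2\sqrt{D_J(x)}-4(2r_0+1)\Big\}.$$

Let $[T]_A$ denote $T$ truncated to $[-A,A]$. Since $|T-[T]_A|\le T^2/A$, truncating $T_x$ changes the left side by $\lesssim\sigma(x)/A$. By Lemma 2,
$$E\sigma(X)\lesssim\sqrt{(1+\kappa)/p}\;\Lambda/\sqrt n.$$
For $A$ and $\Lambda_1$ sufficiently large, it follows that
$$\int E\{\Psi_x(h)[T_x]_A\}\,dP_X(x)\ge\frac{\eta\Lambda}{4\sqrt n}.$$
Now $[T]_A=A-\int_{-A}^A1\{T\le s\}\,ds$. Hence some fixed $s$ satisfies
$$\int E\big[\Psi_x(h)1\{T_x\le s\}\big]\,dP_X(x)\le-\frac{\eta\Lambda}{8A\sqrt n}.$$

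Take $C(x\mid P^0)=c_1+\lambda1\{T_x\le s\}$. Then $E\Gamma\le-\lambda\eta\Lambda/(8A\sqrt n)$. Writing $P^1-P=(P^1-Q)+(Q-P)$ and using the inequalities of Jensen and Minkowski, we also get
$$(E\Gamma^2)^{1/2}\le4\lambda/\sqrt m+4\lambda E\sigma(X).$$
This is at most a constant times $\lambda\Lambda/\sqrt n$. The Paley–Zygmund inequality, $\Pr(\Gamma\le E\Gamma/2)\ge(E\Gamma)^2/(4E\Gamma^2)$, proves the claim. □

**Proof of Theorem 3.** Let $C_1$ be the predictor of Lemma 3 with $\lambda=\eta$. Put $\tau=\alpha_1\eta\Lambda/(2\sqrt n)$. Since $\Lambda\le\sqrt n$, we may decrease $\alpha_1$ so that $\tau\le\eta^2$.

The risk of $C_1$ lies between the risks of the constants $c_1$ and $c_1+\eta$. By (B) and continuity, for each training set there is a unique constant in $[c_1-\eta,c_1+\eta]$ whose risk is smaller than that of $C_1$ by exactly $\tau$. Let $C_2$ predict this constant. Then
$$\tilde\theta(1)-\tilde\theta(2)=\tau,\qquad\hat\theta(1)-\hat\theta(2)=\tau+\Gamma-\Gamma',$$
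where $\Gamma'$ is defined like $\Gamma$, with $C_2$ in place of $C_1$.

Because $C_2$ is constant in $x$, (5) gives
$$E|\Gamma'|\le\int_{-1}^1E|(P^1-P)\partial_cL(\cdot,c)|\,dc\lesssim m^{-1/2}.$$
For $\Lambda_0$ sufficiently large, $\Pr(|\Gamma'|\ge\tau)\le\alpha_1/2$. The selector then chooses $C_1$, and incurs regret $\tau$, with probability at least $\alpha_1/2$. □

**Corollary 1** *Fix $P$ and $p$. Assume (A) and (B), that $U$ has a continuous distribution, and that $\kappa$ stays bounded. Let $\mathcal R_n$ be the supremum of the expected regret over all pairs of candidates. Then*
$$\mathcal R_n+n^{-1/2}\asymp n^{-1/2}E\sqrt{D_J(X)},$$
*with constants depending only on $p$, $\eta$ and the bound on $\kappa$. In particular:*

*(i) If $J\to\infty$, then $\mathcal R_n=O(n^{-1/2})$ if and only if $E\sqrt{D(X)}<\infty$.*

*(ii) If $b$ is fixed, then $\mathcal R_n\to0$ if and only if the conditional law of $U$ given $X$ is almost surely atomless.*

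*(iii) If $b\to\infty$, then $\mathcal R_n\to0$.*

**Proof.** The first assertion combines Theorems 1 and 3. Statement (i) follows from $D_J\le D$, (1) and Fatou's lemma. Statement (ii) follows from (1) and bounded convergence, since $W$ and $U$ determine each other almost surely. Statement (iii) follows from $D_J/n\le1/b$. □

### 3.2 Squared error loss function

For squared error loss, the distortion of the validation law enters the remainder quadratically.

**Theorem 2** *Suppose that $|Y|\le1$ and that all candidates take values in $[-1,1]$. For every $P$, every procedure of Section 2.2 and every $0<\delta\le1$,*
$$E\tilde\theta(\hat k)-\theta_{opt}\le(1+\delta)\{E\tilde\theta(\tilde k)-\theta_{opt}\}+A_0\frac{\log K+d_2}{\delta\,np},$$
*where $A_0$ is an absolute constant.*

**Proof.** For one split, put
$$g_k=C_k(\cdot\mid P^0)-C_{opt},\qquad\ell_k=g_k^2-2\varepsilon g_k,\qquad r_k=Pg_k^2=P\ell_k .$$
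Then $|g_k|\le2$ and $|\ell_k|\le\min(4,4|g_k|)$. Define
$$H^2=\int\{\Psi_x(1)^2+\Psi_x(\varepsilon)^2\}\,dP_X(x).$$
By Lemma 2, $EH^2\lesssim d_2/m$. The Cauchy–Schwarz inequality gives, for all $k$,
$$|(Q-P)g_k^2|\le2H\sqrt{r_k},\qquad|(Q-P)\ell_k|\le4H\sqrt{r_k}.$$
In particular, $Q\ell_k^2\le16(\sqrt{r_k}+H)^2$.

For $s>0$, put $v=\{s+\log(2K)\}/m$. Apply Bernstein's inequality given $\mathcal G$ and take a union bound. With conditional probability at least $1-e^{-s}$,
$$|(P^1-Q)\ell_k|\lesssim(\sqrt{r_k}+H)\sqrt v+v\qquad\text{for all }k.$$
On this event,
$$R=\max_k\big\{|(P^1-P)\ell_k|-\delta r_k/3\big\}_+\lesssim(H^2+v)/\delta .$$
Integrating over $s$ gives $ER\lesssim(\log K+d_2)/(\delta m)$.

Finally, $\hat\theta(\hat k)\le\hat\theta(\tilde k)$ implies
$$(1-\delta/3)\{\tilde\theta(\hat k)-\theta_{opt}\}\le(1+\delta/3)\{\tilde\theta(\tilde k)-\theta_{opt}\}+2E_{S_n}R .$$
Take expectations and use $(1+\delta/3)/(1-\delta/3)\le1+\delta$. □

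A term of this kind is needed even when $C_{opt}$ is a candidate. Define
$$d_\varepsilon=\sup\sum_lE\big[E\{\varepsilon f_l(X)\mid U\}^2\big],$$
where the supremum is over finite orthonormal systems of bounded functions in $L^2(P_X)$. This is the squared Hilbert–Schmidt norm of the operator $f\mapsto E\{\varepsilon f(X)\mid U\}$. If $U=Y$ and $P$ has density $\varrho$ with respect to $P_X\otimes P_Y$, then
$$d_\varepsilon=\iint\varepsilon^2\varrho^2\,dP_X\,dP_Y,\qquad\text{while}\qquad ED(X)=\iint\varrho^2\,dP_X\,dP_Y .$$

**Theorem 4** *Fix $P$ and $p$, with $|Y|\le1-\eta$ for some $\eta>0$. Suppose that the procedure is balanced and $J\to\infty$. For every $d<d_\varepsilon$, there is a sequence of predictors with values in $[-1,1]$ such that selection between that predictor and $C_{opt}$ satisfies*
$$\liminf_{n\to\infty}n\{E\tilde\theta(\hat k)-\theta_{opt}\}\ge d .$$

**Proof.** Choose a vector $f$ of bounded orthonormal functions for which $\phi=E\{\varepsilon f(X)\mid U\}$ satisfies $E\|\phi\|^2>d$. Regard $\phi$ as a function of $W$. It is bounded and has mean zero. Put $\xi_n=\sqrt nP_n\phi$.

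Since $P^0-P_n=-p(P^1-P_n)/(1-p)$, (5) gives
$$E\|\sqrt nP^0\phi-\xi_n\|^2\lesssim\iint\|\phi(w)-\phi(w')\|^2\beta(w,w')\to0 .$$
The limit follows from (2) when $\phi$ is continuous on the circle. It extends to general $\phi$ by $L^2$ approximation, because $\beta$ has uniform marginals.

Let $\xi^0$ be $\sqrt nP^0\phi$ with coordinates truncated at $\pm n^{1/4}$. Then $E\|\xi^0-\xi_n\|^2\to0$. Take
$$C_1=C_{opt}+\frac3{2\sqrt n}\langle f,\xi^0\rangle,\qquad C_2=C_{opt}.$$
For large $n$, $C_1$ takes values in $[-1,1]$. Replacing $\xi^0$ by $\xi_n$, with the help of (5) and the Cauchy–Schwarz inequality, and then using balance, we obtain
$$n\{\tilde\theta(1)-\theta_{opt}\}=\tfrac94\|\xi_n\|^2+o_P(1),$$
$$n\{\hat\theta(1)-\hat\theta(2)\}=-\tfrac34\|\xi_n\|^2-3\langle\xi_n,\xi_n'\rangle+o_P(1),$$
where $\xi_n'=\sqrt nP_n(\varepsilon f-\phi)$.

The pair $(\xi_n,\xi_n')$ converges in law to a centered Gaussian pair $(\xi,\xi')$ whose components are uncorrelated, hence independent. Given $\xi\ne0$, the limit of the second expression is negative with probability at least $1/2$. By the portmanteau theorem, the required lower limit is at least $\frac98E\|\xi\|^2\ge d$. □

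### 3.3 Failure with ordinary candidates

The candidates in Theorems 3 and 4 are tailored to $P$. Failure also occurs with familiar estimators.

Let $X$, the size of a loan, be uniform on $(0,1)$. Let $\Delta$, the indicator of default, be an independent Bernoulli($\pi$) variable. The amount lost is $Y=\Delta X$. Divide $(0,1)$ into $G$ equal cells and predict $x\hat\pi_j$ on cell $j$, where $\hat\pi_j$ is the training proportion of defaults in that cell (zero for an empty cell). The choice $G=1$ is a correctly specified parametric estimator.

**Proposition 1** *Fix $V\ge2$ and $0<\pi<(V-1)/(2V-1)$. Use sorted $V$-fold cross-validation with $U=Y$ and squared error loss. For every sufficiently large fixed $\lambda$, the selector prefers $G=\lfloor n/\lambda\rfloor$ to $G=1$ with probability tending to one. The excess risk of the former stays bounded away from zero in probability, while that of the latter tends to zero.*

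**Proof.** Fix a fold and a cell. Let $N$ be the number of defaults in the cell and $v$ the number of these in the validation set. Let $M_0$ and $M_1$ count the training and validation non-defaults in the cell. The defaults in a cell have consecutive ranks, so $|v-pN|\le2$.

Put $g=\hat\pi_j-\pi$. Apart from the weight $X^2$, the total validation loss in the cell exceeds that of $C_{opt}(x)=\pi x$ by
$$H=(v+M_1)g^2-2g\{(1-\pi)v-\pi M_1\}.$$
Let $\bar H$ be the maximum of $H$, and $\underline g$ the minimum of $|g|$, over integers $0\le v\le N$ with $|v-pN|\le2$. Both are functions of $(N,M_0,M_1)$ alone.

The assignment of non-defaults to folds does not depend on the $X_i$. Given the $\Delta_i$ and this assignment, the three vectors of cell counts are therefore independent multinomials. As $n\to\infty$, the counts $(N,M_0,M_1)$ in any two cells converge, with all moments, to independent Poisson variables with means
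$$\lambda\pi,\qquad\lambda(1-\pi)(1-p),\qquad\lambda(1-\pi)p .$$
Write $E_\lambda$ for expectation under this limit. The weight $x^2$ varies by $O(1/G)$ within a cell. Chebyshev's inequality then gives, for the fine estimator,
$$\hat\theta-P_n\varepsilon^2\le\frac{E_\lambda\bar H}{3\lambda p}+o_P(1),\qquad\tilde\theta-\theta_{opt}\ge\frac{E_\lambda\underline g^2}3-o_P(1).$$
For $G=1$, both left sides tend to zero in probability.

Now let $\lambda\to\infty$, and put $s^2=\pi(1-\pi)$. For any admissible choice of $v$, jointly in distribution,
$$\sqrt\lambda\,g\Rightarrow s\Big(\sqrt{1-\pi}\,\zeta_1-\sqrt{\tfrac{\pi}{1-p}}\,\zeta_2\Big),\qquad
\frac{(1-\pi)v-\pi M_1}{\sqrt\lambda}\Rightarrow s\big(p\sqrt{1-\pi}\,\zeta_1-\sqrt{\pi p}\,\zeta_3\big),$$
where the $\zeta_i$ are independent standard normal variables. Also $(v+M_1)/\lambda\to p$.

Moments converge as well, because $|g|\le1$ and the training count falls below $\lambda(1-p)/2$ with exponentially small probability. Hence
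$$\lambda E_\lambda\underline g^2\to s^2\Big(1-\pi+\frac\pi{1-p}\Big)>0,\qquad
E_\lambda\bar H\to ps^2\Big(\frac\pi{1-p}-(1-\pi)\Big).$$
With $p=1/V$, the last limit is negative exactly when $\pi<(V-1)/(2V-1)$. □

For ten folds, the proposition covers every default probability below $9/19$. With unstratified folds, the excess risk of the selected candidate is $O(1/n)$ in expectation, by Theorem 2 of Dudoit and van der Laan (2003).

## 4 Results for predictor performance assessment

Consider now a single predictor $C$, with cross-validated risk $\hat\theta$ and conditional risk $\tilde\theta$. Call $C$ *convergent* if, for the stratified training set and some fixed function $C_\infty$ with values in $[-1,1]$,
$$E\int|C(x\mid P^0)-C_\infty(x)|\,dP_X(x)\to0 .$$
Put $L_\infty=L(y,C_\infty(x))$.

**Theorem 5** *Fix $P$ and $p$. Assume (A), and let the procedure be balanced.*

*(i) If $J$ is bounded or $E\sqrt{D(X)}<\infty$, every convergent predictor satisfies*
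$$\hat\theta-\tilde\theta=(P_n-P)L_\infty+o_P(n^{-1/2}). \tag{13}$$

*(ii) Suppose that $J\to\infty$ and $E\sqrt{D(X)}=\infty$. Assume also (B), that $U$ has a continuous distribution, and that $\kappa$ stays bounded. Then there is a sequence of predictors converging uniformly to a constant for which the remainder in (13) is not even $O_P(n^{-1/2})$.*

**Proof.** Let $h=L(y,C(x\mid P^0))-L_\infty$. By balance, the remainder in (13) is $E_{S_n}(P^1-P)h$.

(i) By (7), the variables $\sqrt m\,\sigma(X)$ are uniformly integrable as $n$ varies. Indeed, if $J$ is bounded, they are bounded in $L^2$. Otherwise, they are at most a constant times $\sqrt{D(X)}+\sqrt{D_e(X)}$, where the first term is integrable and the second is bounded in $L^2$.

Put $a_n(x)=E|C(x\mid P^0)-C_\infty(x)|$. This function is bounded by 2 and tends to zero in $P_X$-probability. Since $h^2\le32|C-C_\infty|$, Lemma 2 gives
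$$mE\{(P^1-Q)h\}^2\le EQh^2\lesssim Ea_n(X)+E\sigma(X)\to0 .$$
Furthermore,
$$(Q-P)h=\int\int_{C_\infty(x)}^{C(x\mid P^0)}\Psi_x(\partial_cL(\cdot,c))\,dc\,dP_X(x).$$
Apply the Cauchy–Schwarz inequality first in $c$ and then to the expectation. By uniform integrability,
$$\sqrt m\,E|(Q-P)h|\lesssim\int\sqrt{a_n(x)}\,\sqrt m\,\sigma(x)\,dP_X(x)\to0 .$$
The remainder thus has expected absolute value $o(n^{-1/2})$.

(ii) By (1) and Fatou's lemma, $\Lambda\to\infty$. For large $n$, apply Lemma 3 with $\lambda=\eta/\sqrt\Lambda$. The resulting predictors converge uniformly to $c_1$, and the remainder in (13) equals $\Gamma$. With probability at least $\alpha_1$,
$$\sqrt n\,\Gamma\le-\alpha_1\eta\sqrt\Lambda\to-\infty .$$
□

Under (i), the usual normal confidence interval for $\tilde\theta$ remains valid, provided that $\mathrm{Var}(L_\infty)$ is positive and consistently estimated.

## 5 Summary and discussion

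Given the training set and some auxiliary counts, a stratified validation sample consists of independent observations whose average law is a random tilt of $P$. The tilt depends only on the rank variable $W$. A predictor encounters it only after averaging over the conditional law of $W$ given $X$. A diffuse conditional law averages the tilt away, while a concentrated one preserves it.

For bounded outcomes and predictors, stratifying on the outcome therefore leaves the rates in the oracle inequalities unchanged in three common situations: a fixed number of classes, a fixed number of quantile groups, or a bounded conditional density. Fine stratification can fail when the outcome has atoms whose positions move with the covariates, as in Proposition 1.

As in the unstratified theory, the benchmark concerns predictors built on the training sets of the procedure. We have not compared it with predictors refitted on the whole sample. Theorem 3 matches Theorem 1 in its dependence on $P$ and $J$, under the conditions stated there. For the fast rate, the upper and lower bounds differ by the weight $\varepsilon^2$, and an exact criterion remains open. Deterministic assignment of every $V$th sorted observation to the same fold, and splits that balance several variables at once, are not covered.

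## References

G. I. Austin, I. Pe'er, and T. Korem. Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652, 2024.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33, 2020.

P. K. Bhattacharya. Convergence of sample paths of normalized sums of induced order statistics. *Annals of Statistics*, 2:1034–1039, 1974.

L. Breiman and P. Spector. Submodel selection and evaluation in regression. The X-random case. *International Statistical Review*, 60:291–319, 1992.

S. Dudoit and M. J. van der Laan. Asymptotics of cross-validated risk estimation in model selection and performance assessment. Technical report, Division of Biostatistics, University of California, Berkeley, 2003.

A. R. Esposito, M. Gastpar, and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory*, 67:4986–5004, 2021.

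L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York, 2002.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11:286–295, 1983.

R. Kohavi. A study of cross-validation and bootstrap for accuracy estimation and model selection. *Proceedings of the International Joint Conference on Artificial Intelligence*, 1995.

I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS*, 2016.

R. Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:149–160, 1969.

A. W. van der Vaart, S. Dudoit, and M. J. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, 24:351–371, 2006.
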